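# A Short Proof of the Phase Transition in the Average Similarity Degree of Random *k*-SAT and Random CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model GB generates random constraint satisfaction problems with domain size $d\ge2$, in which each constraint has $k\ge2$ variables and forbids $q$ tuples, $1\le q<d^{k-1}$. Xu and Li proved that if $d$ or $k$ is large enough, the limiting average similarity degree between solutions increases continuously with the constraint density, except for exactly one jump. We give a short, self-contained proof. Its main step is that any two coexisting maximum points of the relevant exponent lie on opposite sides of a point that does not depend on the density. The proof shows that $d\ge10$ or $k\ge9$ suffices for every admissible $q$, and that random $k$-SAT has a jump if and only if $k\ge5$.

## 1. Introduction

Phase transitions in random constraint satisfaction problems (CSPs) have been studied intensively since the experiments of Cheeseman, Kanefsky and Taylor [5]. Much of this work concerns the overlap of two solutions, that is, the fraction of variables on which they agree. Counting pairs by overlap underlies the second moment bounds of Achlioptas and Moore [1] and Achlioptas and Peres [2], and the clustering result of Mézard, Mora and Zecchina [7].

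An early rigorous result on overlaps is due to Xu and Li. They showed that the overlap dominating the expected number of solution pairs jumps exactly once as constraints are added. They proved this first for random $k$-SAT with $k\ge5$ [9], and then for the following model with large domain size or arity [10]. The purpose of this paper is to simplify the proof of Theorems 1.1–1.3 of [10].

**Model GB.** Fix integers $k\ge2$, $d\ge2$ and $1\le q<d^{k-1}$, and a density $r\ge0$. There are $n$ variables, each with $d$ possible values. An instance has $\lfloor rn\rfloor$ independent constraints, each generated in two steps.

Step 1. *Choose a uniformly random set of $k$ variables.*

Step 2. *Forbid a uniformly random set of $q$ of the $d^k$ tuples of values for these variables.*

A *solution* is an assignment that avoids all forbidden tuples. Random $k$-SAT is the case $d=2$, $q=1$. The above restrictions on $k,d,q$ are assumed throughout.

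**Definition 1.1** *Average similarity degree* [10]

Two assignments have *similarity degree* $s$ if they agree on exactly $sn$ variables. Let $A_s^{Sat}$ be the set of ordered pairs of solutions with similarity degree $s$. With sums over $s\in\{0,1/n,\dots,1\}$, put

$$s_{av}=\frac{\sum_s s\,E|A_s^{Sat}|}{\sum_s E|A_s^{Sat}|},\qquad s_{av,\infty}=\lim_{n\to\infty}s_{av}\quad\text{when the limit exists.}\tag{1.1}$$

**Definition 1.2** *A single jump*

The model has a *single jump* at $r_{cr}>0$ if there are continuous, strictly increasing functions $s_1$ on $[0,r_{cr}]$ and $s_3$ on $[r_{cr},\infty)$ such that $s_1(r_{cr})<s_3(r_{cr})$ and

$$s_{av,\infty}=\begin{cases}s_1(r)<s_1(r_{cr}),&0<r<r_{cr},\\ s_3(r)>s_3(r_{cr}),&r>r_{cr}.\end{cases}$$

We keep the notation and theorem numbers of [10], and state the theorems with explicit constants.

**Theorem 1.1** *If $d\ge10$, Model GB has a single jump for all $k\ge2$ and $1\le q<d^{k-1}$.*

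**Theorem 1.2** *If $k\ge9$, Model GB has a single jump for all $d\ge2$ and $1\le q<d^{k-1}$. Random $k$-SAT has a single jump if and only if $k\ge5$.*

**Remark.** In [10] the jump is asserted for $d>d_N(k,q)$ and for $k>k_N(d,q)$. These assertions follow with $d_N=\max(9,q)$ and $k_N=\max(8,q)$, where $q$ enters only to ensure $q<d^{k-1}$.

**Theorem 1.3** *Suppose that the model has a single jump at $r_{cr}$. For every $r\ne r_{cr}$ and $\varepsilon>0$,*

$$\lim_{n\to\infty}\frac{\sum_{|s-s_{av,\infty}|<\varepsilon}E|A_s^{Sat}|}{\sum_sE|A_s^{Sat}|}=1.\tag{1.2}$$

As in [10], the problem reduces to maximizing a function $f_r(s)$ whose critical points solve an equation $R(s)=r$. Xu and Li show by a case analysis that $R''$ has exactly one zero. They then construct three inverse branches of $R$, compare the values of $f_r$ along two of them, and finish with a sharp Laplace estimate and separate boundary estimates. We need none of these steps, because we work only with global maximum points. These increase with $r$, and two of them can coexist only on opposite sides of a fixed point $s_*$. Since $s_*$ can be crossed only once, there is at most one jump.

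We know of no proof of these theorems other than those in [9,10], but our ingredients have precedents. The pair count, the function $R$ and the test of the sign of $R'$ near $1-1/k$ come from [9,10]. The closest precedent for the separating point is Radin and Yin [8, Proposition 3.2]; see also [6]. For entropy plus a linear term and a multiple of $s^p$, they use the second derivative to separate two local maxima by $(p-1)/p$, and then track and compare those maxima. Our Proposition 3.2 adapts that separation to the term $\ln(1+cs^k)$ arising here. Proposition 3.1, which replaces the tracking, combines a standard monotonicity argument of mean-field theory (see [4]) with the argument of Berge's maximum theorem [3]. No result of these works is assumed.

Section 2 reduces the problem to the maximization of $f_r$, and Section 3 describes the maximum points. Section 4 completes the proofs. Section 5 gives a consequence for the second moment, and Section 6 concludes.

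## 2. The expected number of solution pairs

An estimate of $E|A_s^{Sat}|$ up to polynomial factors is enough for our purpose. Put

$$B=\frac{(d^k-q)(d^k-q-1)}{d^k(d^k-1)},\qquad c=\frac{q}{d^k-q-1}.$$

Since $q+1\le d^{k-1}$, we have $d^k-q-1\ge(d-1)d^{k-1}>(d-1)q$. Hence

$$0<c<\frac1{d-1}\le1.\tag{2.1}$$

For $s\in[0,1]$, with $0\ln0=0$, define $g(s)=\ln(1+cs^k)$ and

$$f_r(s)=-s\ln s-(1-s)\ln(1-s)+(1-s)\ln(d-1)+rg(s).\tag{2.2}$$

**Proposition 2.1** *For fixed $r\ge0$, uniformly in $s\in\{0,1/n,\dots,1\}$,*

$$\ln E|A_s^{Sat}|=n\,[\ln d+r\ln B+f_r(s)]+O(\ln n).\tag{2.3}$$

**Proof.** Fix a pair of assignments with similarity degree $s$. They agree on all variables of a random constraint with probability $p=\binom{sn}{k}/\binom nk$. In that case both satisfy it with probability $1-q/d^k=B(1+c)$. Otherwise both satisfy it with probability $B$. Therefore

$$E|A_s^{Sat}|=d^n\binom n{sn}(d-1)^{n-sn}\,[B(1+cp)]^{\lfloor rn\rfloor}.$$

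We have $|p-s^k|\le\binom k2/n$, because $k$ independent uniform choices of a variable contain a repetition with probability at most $\binom k2/n$. Now apply $\ln j!=j\ln j-j+O(\ln n)$, which holds uniformly for $0\le j\le n$. ∎

**Proposition 2.2** *If $f_r$ has a unique global maximum point $a$ on $[0,1]$, then $s_{av,\infty}=a$ and (1.2) holds.*

**Proof.** Fix $\varepsilon>0$. By continuity and compactness, there is $\delta>0$ with $f_r(s)\le f_r(a)-2\delta$ whenever $|s-a|\ge\varepsilon$. For large $n$ we also have $f_r(\lfloor an\rfloor/n)\ge f_r(a)-\delta$. By (2.3), the at most $n+1$ terms with $|s-a|\ge\varepsilon$ make up a fraction at most $e^{-\delta n+O(\ln n)}=o(1)$ of $\sum_sE|A_s^{Sat}|$. In particular $|s_{av}-a|\le\varepsilon+o(1)$, and both claims follow. ∎

## 3. The behaviour of the maximum points as $r$ varies

Let $M(r)$ be the nonempty compact set of global maximum points of $f_r$ on $[0,1]$. For $r\ge0$ define

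$$s_1(r)=\min M(r),\qquad s_3(r)=\max M(r).$$

Call $r$ a *tie* if $s_1(r)<s_3(r)$. In this section we show that there is at most one tie, and determine when there is one.

On $(0,1)$ we have $g'>0$ and $f_r'=-L+rg'$, where

$$L(s)=\ln\frac{(d-1)s}{1-s}.$$

Thus $f_r'$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Every $s\in M(r)$ is therefore an interior critical point, so

$$R(s)=r\quad\text{for }s\in M(r),\qquad\text{where }R(s)=\frac{L(s)}{g'(s)}=\frac{(1+cs^k)L(s)}{cks^{k-1}}.\tag{3.1}$$

In particular $M(0)=\{1/d\}$ and $M(r)\subset[1/d,1)$.

**Proposition 3.1** *If $0\le r<r'$, then $s_3(r)<s_1(r')$. In particular $s_1$ and $s_3$ are strictly increasing. Moreover, $s_1$ is left-continuous and $s_3$ is right-continuous.*

**Proof.** Let $a\in M(r)$ and $b\in M(r')$. Adding $f_r(a)\ge f_r(b)$ and $f_{r'}(b)\ge f_{r'}(a)$ gives

$$(r'-r)(g(b)-g(a))\ge0.$$

Hence $a\le b$, and $a\ne b$ by (3.1).

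As $t\uparrow r$, the values $s_1(t)$ increase to a limit that is at most $s_1(r)$. This limit lies in $M(r)$, because $f_t(s)$ is jointly continuous in $t$ and $s$. It therefore equals $s_1(r)$. The argument for $s_3$, with $t\downarrow r$, is symmetric. ∎

**Proposition 3.2** *There is at most one tie.*

**Proof.** Differentiating once more gives

$$s(1-s)f_r''(s)=r\psi(s)-1,\qquad \psi(s)=\frac{ck\,s^{k-1}(1-s)(k-1-cs^k)}{(1+cs^k)^2}.\tag{3.2}$$

By (2.1), $\psi>0$ on $(0,1)$, and

$$\frac{s\psi'(s)}{\psi(s)}=k-1-\frac{s}{1-s}-\frac{kcs^k}{k-1-cs^k}-\frac{2kcs^k}{1+cs^k}.$$

Each of the three subtracted fractions increases with $s$, so the right side decreases strictly from $k-1$ to $-\infty$. Hence there is a point $s_*$, independent of $r$, such that $\psi$ increases strictly on $(0,s_*]$ and decreases strictly on $[s_*,1)$.

Suppose that $a<b$ both lie in $M(r)$. Then $f_r$ attains its minimum over $[a,b]$ at some $u\in(a,b)$. We have $f_r''(u)\ge0$, while $f_r''(a)\le0$ and $f_r''(b)\le0$. By (3.2), it follows that $r>0$ and

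$$\psi(u)\ge\psi(a),\qquad\psi(u)\ge\psi(b).$$

The first inequality forces $a<s_*$, and the second forces $b>s_*$.

Two ties $r<r'$ would now give $s_*<s_3(r)<s_1(r')<s_*$ by Proposition 3.1, which is impossible. ∎

**Proposition 3.3** *There is no tie if and only if $R$ is strictly increasing on $[1/d,1)$.*

**Proof.** If $R$ is strictly increasing there, (3.1) excludes a tie.

Conversely, suppose that there is no tie. By Proposition 3.1, $s_1=s_3$ is continuous and strictly increasing on $[0,\infty)$. It starts at $1/d$. It tends to $1$, since $R(s_1(r))=r\to\infty$ and $R$ is continuous on $(0,1)$. So $s_1$ is an increasing bijection from $[0,\infty)$ onto $[1/d,1)$, and its inverse $R$ is strictly increasing. ∎

## 4. Proofs of the theorems

The preceding propositions give a criterion that covers all parameters of the model.

**Proposition 4.1** *If $R$ is strictly increasing on $[1/d,1)$, then $s_{av,\infty}$ exists for all $r\ge0$ and is continuous. Otherwise the model has a single jump, located at the unique tie.*

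**Proof.** By Proposition 2.2, $s_{av,\infty}=s_1(r)=s_3(r)$ whenever $r$ is not a tie. In the first case there is no tie, and Proposition 3.1 gives continuity.

In the second case Propositions 3.2 and 3.3 give exactly one tie $r_{cr}$. It is positive because $M(0)=\{1/d\}$. The functions $s_1$ and $s_3$ agree away from $r_{cr}$. By Proposition 3.1, $s_1$ is therefore continuous on $[0,r_{cr}]$, $s_3$ is continuous on $[r_{cr},\infty)$, and both are strictly increasing. Finally, $s_1(r_{cr})<s_3(r_{cr})$ because $r_{cr}$ is a tie. ∎

**Proof of Theorems 1.1 and 1.2.** On $(1/d,1)$ we have $R>0$ and

$$\frac{sR'(s)}{R(s)}=\frac1{(1-s)L(s)}-(k-1)+\frac{kcs^k}{1+cs^k}.\tag{4.1}$$

Suppose that $(k-1)(d-1)>1$, and take $s=1-1/k$. Then $s>1/d$, $L(s)=\ln((k-1)(d-1))$ and $s^k<1/e$. Dividing (4.1) by $k$, we see that $R'(s)<0$ whenever

$$\frac1{\ln((k-1)(d-1))}+\frac1k+\frac ce\le1.\tag{4.2}$$

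By Proposition 4.1, this condition implies a single jump. It holds in all three required cases, by (2.1) and the value $c=1/(2^k-2)$ for $k$-SAT:

| Case | Upper bound for the left side of (4.2) |
|---|---|
| $d\ge10$ | $1/\ln9+1/2+1/(9e)<0.456+0.5+0.041<1$ |
| $k\ge9$ | $1/\ln8+1/9+1/e<0.481+0.112+0.368<1$ |
| $k$-SAT, $k\ge5$ | $1/\ln4+1/5+1/(30e)<0.722+0.2+0.013<1$ |

It remains to exclude a jump for $k$-SAT with $k\le4$. For $s\in(1/2,1)$ put $x=s/(1-s)$. Concavity of the logarithm gives $\ln x\le\ln3+x/3-1<(1+x)/3$. Hence

$$\frac1{(1-s)L(s)}=\frac{1+x}{\ln x}>3\ge k-1.$$

Thus (4.1) is positive on $(1/2,1)$, and $s_{av,\infty}$ is continuous by Proposition 4.1. ∎

**Proof of Theorem 1.3.** By Proposition 4.1, $r_{cr}$ is the only tie. So Proposition 2.2 applies to every $r\ne r_{cr}$. ∎

## 5. The growth rate of the second moment

Let $N$ be the number of solutions. Xu and Li also observed that $r_{cr}$ is a singular point in the asymptotics of $E(N^2)$. Their Proposition 5.1 determines the constant factor in these asymptotics, which the three theorems do not require and which we do not rederive. The singularity is already visible in the exponential rate.

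**Proposition 5.1** *The limit $\Lambda(r)=\lim_{n\to\infty}n^{-1}\ln E(N^2)$ exists for all $r\ge0$. If the model has a single jump, then $r_{cr}$ is the unique point of $(0,\infty)$ at which $\Lambda$ is not differentiable.*

**Proof.** Since $E(N^2)=\sum_sE|A_s^{Sat}|$, Eq. (2.3) gives $\Lambda(r)=\ln d+r\ln B+\max f_r$. For $r<r'$, $a\in M(r)$ and $b\in M(r')$, the inequalities $f_{r'}(b)\ge f_{r'}(a)$ and $f_r(a)\ge f_r(b)$ give

$$g(a)\le\frac{\Lambda(r')-\Lambda(r)}{r'-r}-\ln B\le g(b).$$

By Proposition 3.1, the left and right derivatives of $\Lambda$ at $r>0$ are therefore $\ln B+g(s_1(r))$ and $\ln B+g(s_3(r))$. They differ exactly when $r$ is a tie. ∎

## 6. Conclusions and future work

The jump found by Xu and Li is unique because the maximum points of $f_r$ increase with $r$ and can jump only across one fixed point. Its existence, for $d\ge10$, for $k\ge9$ and for $k$-SAT with $k\ge5$, follows from one evaluation of $R'$. The uniqueness argument rests on the monotonicity of $g$ and the strict unimodality of $s(1-s)g''(s)$, so it may be useful for other random CSP models.

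The average (1.1) is a ratio of expectations. It weights each instance by its number of solution pairs, and is the mean of the annealed overlap distribution discussed in [1]. The theorems therefore do not determine the overlap of solutions in a typical instance, which calls for other methods.
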